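# The Computational Cost of Optimizing Tail Dependence

Claude

*Autonomous unpublished manuscript*

**Keywords:** tail dependence, smooth threshold, regular variation, global optimization, statistical queries

**Abstract.** Russell et al. (2016) look for the drivers of an extreme response by minimizing a tail dependence parameter $\gamma$ over linear combinations of covariates, and they smooth the threshold to help the optimizer. We ask what the smoothing buys, and which criterion for $\gamma$ is cheapest to optimize. We take $d$ Gaussian covariates and an arbitrary response. The smoothed criterion can be minimized to within $\varepsilon$ at a cost polynomial in $d$ and independent of the threshold. The exponent of $d$ has order $1/\{\varepsilon(\varepsilon+\sigma)\}$ for a linear ramp of relative width $\sigma$, and no weight function reduces it below order $1/\varepsilon$. At high thresholds, a one-sided criterion with the same limit $\gamma$ has exponent of order $\log(1/\varepsilon)$. This is optimal among all criteria which converge to $\gamma$. The lower bounds are for statistical query algorithms.

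## 1 Introduction and Motivation

The weather on the worst ozone days need not resemble the weather which raises ozone on average. Russell et al. (2016) therefore search for the linear combination of covariates with the strongest tail dependence with ozone. They treat the combination as Gaussian, transform it to the Fréchet scale, and minimize an estimate of a dependence parameter $\gamma$. Their choice of estimate is guided by computation. They reject counting estimators, and they replace the usual hard threshold by a smooth one.

Many criteria converge to the same $\gamma$. Does the choice among them change the cost of finding the best combination, and if so, which is cheapest? We measure cost by the power of the dimension $d$ needed to come within $\varepsilon$ of the global optimum for every response. Up to constant factors, the answer is as follows.

| Criterion | Sufficient exponent | Necessary exponent |
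|---|---|---|
| Hard threshold | none claimed | $\varepsilon^{-2}$ |
| Linear ramp of width $\sigma>0$ | $1/\{\varepsilon(\varepsilon+\sigma)\}$ | $1/\{\varepsilon(\varepsilon+\sigma)\}$ |
| Any fixed smooth threshold | $1/\varepsilon$ | $1/\varepsilon$ |
| Best criterion converging to $\gamma$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |

Our aim differs from that of related work on extremes. Legrand et al. (2021) prove consistency of optimized extreme classifiers. Aghbalou et al. (2024) reduce dimension under a tail conditional independence model. Bobbia and Stoev (2026) characterize and estimate optimal homogeneous predictors for jointly regularly varying data. We know of no earlier comparison of the computational costs of tail dependence criteria.

The closest results are in learning theory, since maximizing a count of joint exceedances is essentially agnostic learning of a half-space. There the exponent $\varepsilon^{-2}$ is necessary for statistical query algorithms (Diakonikolas et al., 2021a). Tikhonov and Vasilyan (2026) nearly attain it with a half-space as output. Theorem 5.3 of arXiv:2612.46328 attains it for relative error $\varepsilon$ and arbitrarily rare half-spaces, by an argument which also locates an axis and then rotates it. We claim nothing new about counting. Our criteria use the size of the response, and our results show how far below $\varepsilon^{-2}$ one can go without changing the parameter being estimated.

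Section 2 defines the criteria and states the results. Section 3 gives the procedure, and Section 4 constructs difficult responses. Five technical lemmas are proved in the Supplementary Materials.

## 2 Criteria for Dependence in the Tail

### 2.1 Gaussian Covariates on the Fréchet Scale

Let $X\sim N(0,I_d)$ and let $\beta$ be a unit vector. A known nonsingular covariance reduces to this case by whitening. The response $Y^{**}$ is unit Fréchet, with arbitrary dependence on $X$. For a threshold $r\ge10$, put

$$x(z)=\frac{-1}{r\log\Phi(z)},\qquad x=x(\beta^TX),\qquad y=Y^{**}/r.$$

Both $x$ and $y$ have density at most $1/(rv^2)$ at $v$. Define $u>1$ by $x(u)=1$, so that $u^2\sim2\log r$.

Throughout, $Z$ is an independent standard normal variable, $\phi$ is its density, and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive absolute constants, and $\varepsilon$ is smaller than an absolute constant.

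Let $\tau(z)=\log x(z)$. Section S.1 verifies that

$$z_+\le\tau'(z)\le z_++C,\qquad |\tau''|\le C\tau',\qquad u|z-u|\le C/x(z)+\log_+x(z).\tag{1}$$

Write $a=u\sin\theta$. The first bound gives the Hüsler and Reiss (1989) approximation

$$\tau\{(u+v/u)\cos\theta+t\sin\theta\}=v+at-a^2/2+o(1)\tag{2}$$

as $r\to\infty$, uniformly for bounded $v$, $t$ and $u\theta$. An optimizer must therefore resolve angles of order $1/u$.

### 2.2 Valid Criteria and the Smooth Threshold

A *criterion* is a family of functionals $\gamma_r$ of the law of $(x,y)$. Consider any sequence of such laws for which $r\to\infty$ and $rP\{(x,y)\in\cdot\}$ converges vaguely to a measure homogeneous of order $-1$. Let $H$ be its angular probability measure for the $L_1$ norm. The criterion is *valid* if, along every such sequence,

$$\gamma_r\to\gamma=\int|2w-1|\,dH(w).$$

We allow the law to vary with $r$ because the optimal $\beta$ does.

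A *weight* is a nondecreasing function $\delta$ which equals 0 on $[0,1/2]$ and 1 on $[3/2,\infty)$. It has *width* $\sigma\in(0,1/2]$ if it is absolutely continuous and $\delta'$ has total variation $1/\sigma$. The linear ramp on $[1-\sigma,1+\sigma]$ has width $\sigma$. We regard the hard threshold as the ramp with $\sigma=0$. The population criterion of Russell et al. is

$$\gamma_r^\delta(\beta)=\frac{E[\delta(x+y)\,|x-y|/(x+y)]}{E[\delta(x+y)]}.$$

The normal distribution function used in their simulation is within $10^{-50}$ of a weight of width about $0.04$.

We also consider the *one-sided criterion*

$$\gamma_r^+(\beta)=E[(1-x/y)_+\mid y>1].$$

Both criteria are valid. For the first, the radial integral cancels in the ratio. For the second, polar coordinates give $1-\gamma_r^+\to2\int\min(w,1-w)\,dH(w)=1-\gamma$. This is the familiar spectral formula for the coefficient $\chi$.

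### 2.3 Cost and Main Results

A unit vector is *$\varepsilon$-optimal* if its criterion is within $\varepsilon$ of the infimum. From now on, $B$ denotes constants which depend only on $\varepsilon$ and $\sigma$, and never on $d$, $r$ or the response.

A criterion *can be optimized with exponent $m$* if an algorithm returns an $\varepsilon$-optimal vector with probability at least $0.9$, for every $d$ and every response, using at most $Bd^m$ operations and extreme observations. An extreme observation is an independent draw of $(X,y)$ given $y>c\varepsilon$. We use real arithmetic, charge cubic cost for eigendecompositions, and charge unit cost for evaluating known univariate functions and integrals.

A *statistical query* (Kearns, 1998) specifies a function $f$ with $|f|\le1$ and a level $v\ge0$. It returns $E[f(X,y)\mid y>v]$ up to an adversarial error bounded by the *tolerance*. A criterion *requires exponent $m$* if, for all large $d$, no algorithm making at most $e^{c\sqrt d}$ queries of tolerance $d^{-m}$ has the above guarantee. Matching that tolerance with sample means takes about $d^{2m}$ observations.

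**Theorem 1.** *There is an absolute constant $r_0$ for which the following hold.*

*(a) For any weight of width $\sigma>0$ and any $r\ge10$, $\gamma_r^\delta$ can be optimized with exponent $C/\{\varepsilon(\varepsilon+\sigma)\}$.*

*(b) For any weight and $r\ge r_0$, it requires exponent $c/\varepsilon$.*

*(c) For the ramp of width $\sigma\in[0,1/2]$ and $r\ge r_0$, it requires exponent $c/\{\varepsilon(\varepsilon+\sigma)\}$.*

**Theorem 2.** *(a) There is $r_1(\varepsilon)$ such that, for $r\ge r_1(\varepsilon)$, $\gamma_r^+$ can be optimized with exponent $C\log(1/\varepsilon)$.*

*(b) Every valid criterion requires exponent $c\log(1/\varepsilon)$ for all sufficiently large $r$.*

## 3 Procedure for Finding the Best Combination

We obtain error $C\varepsilon$ from observations with $y>\varepsilon$, which suffices after rescaling $\varepsilon$. The criteria in this section are continuous in $\beta$. Let $\beta^*$ be a minimizer.

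### 3.1 Scores and Starting Values

Put $k(x,y)=2\min(x,y)/(x+y)$ and define

$$\psi_0=\delta(x)+\delta(y)-\delta(x+y),\qquad \psi_1=\delta(x+y)k(x,y),\qquad \psi_+=\min(x/y,1)\,\mathbb I\{y>1\}.$$

Then $1-\gamma_r^+=E\psi_+/P(y>1)$ and $1-\gamma_r^\delta=N/D$, where

$$N=rE\psi_1,\qquad D=rE\delta(x+y)=2rE\delta(y)-rE\psi_0\in[c,8].$$

The term $rE\delta(y)$ is known. Define the *scores*

$$S_i(\beta)=rE[\psi_i;\ \varepsilon<y\le1/\varepsilon],\qquad i\in\{0,1,+\}.$$

Each is within $C\varepsilon$ of $rE\psi_i$. Indeed, $|\psi_i|\le1$, and for $y\le\varepsilon$ we have $\psi_1\le4\varepsilon\,\mathbb I\{x\ge1/4\}$ and $|\psi_0|\le\delta(x+\varepsilon)-\delta(x)$.

By Hoeffding's inequality, a fresh sample estimates the scores of $Bd^C$ candidates to within $\varepsilon$ at cost $Bd^C$. It therefore suffices to produce a list of that size containing a $C\varepsilon$-optimal vector. We may assume that $S_1(\beta^*)$, or respectively $S_+(\beta^*)$, exceeds a large multiple of $\varepsilon$, since otherwise every vector is $C\varepsilon$-optimal.

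**Lemma 1.** *Suppose $S_1(\beta^*)\ge5\varepsilon$ or $S_+(\beta^*)\ge5\varepsilon$. At cost $Bd^C$ one can find $Bd^2$ unit vectors such that, with probability $0.99$, one is within angle $\theta_0=\min(\pi/2,R/u)$ of $\beta^*$. Here $R=\varepsilon^{-C}$.*

**Lemma 2.** *There are $\omega,L>0$, depending only on $\varepsilon$ and $\sigma$, with the following properties. Rotating $\beta$ by at most $\omega/u$ changes each score by at most $\varepsilon$. If a unit vector $b$ is within angle $\theta_0$ of $\beta$, each $S_i(\beta)$ is within $\varepsilon$ of $rE[\psi_i;\mathcal A]$, where*

$$\mathcal A=\{\varepsilon<y\le1/\varepsilon,\ b^TX\ge u-L/u\}.$$

### 3.2 Searching from a Starting Value

Fix a unit vector $b$ and let $W=(b^TX,y)$. For a unit vector $\xi\perp b$, write $\beta(\theta,\xi)=b\cos\theta+\xi\sin\theta$. Let $\Theta$ consist of the multiples of $\omega/u$ in $(0,\theta_0]$.

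For each $\theta\in\Theta$ we will choose at most four polynomials $p(t;W)$ of degree at most $m$ in $t$, with coefficients bounded by $B$ on $\mathcal A$. Call $\xi$ *neutral* if all of them satisfy

$$\big|rE[p(\xi^TX;W)-p(Z;W);\mathcal A]\big|\le\varepsilon.$$

These polynomials cannot distinguish a neutral direction from independent noise.

**Lemma 3.** *There is $\eta\in(0,1)$, depending only on $\varepsilon$ and $\sigma$, with the following property. At cost $Bd^{Cm}/\alpha$, and with probability $1-\alpha$, one can find a subspace $U\subset b^\perp$ of dimension at most $B$ such that every unit $\xi\perp b$ with $|P_U\xi|\le\eta$ is neutral.*

Following the iterative approach of Diakonikolas et al. (2022), we grow a tree from each starting value. At a node $b$, compute $U$, abandoning the node if the dimension bound fails. Choose a unit vector $\xi_0$ orthogonal to $b$ and $U$, if one exists. The children of $b$ form a net, of angular mesh $\eta^2\omega/(8u)$, for the unit vectors of $\operatorname{span}(b,U,\xi_0)$ within angle $\theta_0$ of $b$.

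We use fresh data at each level and stop at depth $\lceil8R/(\eta^2\omega)\rceil+1$. Each tree has at most $B$ nodes, so the total cost is $Bd^{Cm}$.

With probability at least $0.98$, one of the following holds.

1. Some node is within angle $\omega/u$ of $\beta^*$.
2. At some node $b$ there are $\theta\in\Theta$ and neutral directions $\xi^*,\xi_0$ such that $\beta^*$ is within $\omega/u$ of $\beta(\theta,\xi^*)$, and a child $\beta'$ is within $\omega/u$ of $\beta(\theta,\xi_0)$.

To see this, start at the root supplied by Lemma 1. Unless case 1 holds, write $\beta^*=\beta(\theta^*,\xi^*)$ with $\omega/u<\theta^*\le\theta_0$. If $|P_U\xi^*|\le\eta$, then $\xi_0$ exists and case 2 holds.

Otherwise, the normalized projection of $\beta^*$ onto $\operatorname{span}(b,U)$ is within $\theta^*$ of $b$. Its angle $\theta'$ to $\beta^*$ satisfies $\sin\theta'\le(1-\eta^2)^{1/2}\sin\theta^*$, so $\theta^*-\theta'\ge\eta^2\omega/(\pi u)$. Some child is therefore closer to $\beta^*$ by at least $\eta^2\omega/(8u)$, and we move to it. This cannot continue to the full depth. Lemma 3 need only succeed along this path, so $\alpha=1/B$ suffices.

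In case 1, Lemma 2 finishes the proof. It remains to choose polynomials which settle case 2.

### 3.3 Optimizing with a Smooth Threshold

The next lemma is a weighted form of the standard construction of sandwiching polynomials by Fourier smoothing (compare Diakonikolas et al., 2010).

**Lemma 4.** *Let $s\in\{1,2\}$. Let $F$ be continuous with $|F|\le1$, and suppose its $s$th distributional derivative has finite variation measure $\nu$. For $\Lambda\ge1$ and even $m\ge8\Lambda^2$, there are polynomials $p^-\le F\le p^+$ of degree at most $m$ such that, for every $q>0$,*

$$E[p^+(Z)-p^-(Z)]\le C\Lambda^{-s}\int\phi\,d\nu+C_q\Lambda^{-q}(1+\|\nu\|).$$

*Their coefficients are given by univariate integrals and are bounded by $Ce^\Lambda(1+\|\nu\|)$.*

We apply it, given $W$, to

$$F_i(t)=\psi_i\{x(b^TX\cos\theta+t\sin\theta),y\},\qquad i=0,1.$$

Let $\nu_i$ be the corresponding measures. Put $K=\sigma^{1-s}$ and $a=u\sin\theta$.

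**Lemma 5.** *For $0<\theta\le\pi/2$ and every response, $\|\nu_i\|\le CK(1+a)(1+\log_+y)$, and*

$$rE\int\phi\,d\nu_0\le CK(1+a)^2,\qquad rE\int\phi\,d\nu_1\le CK,\qquad rEF_1(Z)\le Ce^{-ca^2}.$$

*Proof of Theorem 1(a).* Take $s=1$ if $\sigma\le\varepsilon$, and $s=2$ otherwise. Define $\Lambda$ by $K\Lambda^{-s}=\varepsilon$, and let $m$ be the least even integer exceeding $8\Lambda^2$. Then $m\le C/\{\varepsilon(\varepsilon+\sigma)\}$.

We have $\Lambda\ge\varepsilon^{-1/2}$, $rP(\mathcal A)\le1/\varepsilon$, and $\|\nu_i\|\le\varepsilon^{-C}$ on $\mathcal A$. For a large absolute $q$, the last term in Lemma 4 therefore contributes at most $C\varepsilon$.

For neutral $\xi$, the sandwiching polynomials now show that $rE[F_i(\xi^TX)-F_i(Z);\mathcal A]$ has absolute value at most $C\varepsilon$ for $i=1$, and at most $C\varepsilon(1+a)^2$ for $i=0$. In case 2, Lemma 2 gives

$$|N(\beta')-N(\beta^*)|\le C\varepsilon,\qquad |D(\beta')-D(\beta^*)|\le C\varepsilon(1+a)^2,$$

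together with $N(\beta^*)\le Ce^{-ca^2}+C\varepsilon$. Since $N(\beta^*)$ exceeds a large multiple of $\varepsilon$, the last term can be absorbed. Hence

$$|\gamma_r^\delta(\beta')-\gamma_r^\delta(\beta^*)|\le C\varepsilon+C\varepsilon(1+a)^2e^{-ca^2}\le C\varepsilon.\qquad\square$$

### 3.4 Optimizing the One-Sided Criterion

By (2), rotating toward independent noise multiplies $x$ by approximately $e^{aZ-a^2/2}$, which has mean one. Since $\psi_+$ is concave in $x$, such a factor cannot help. We therefore need only an upper polynomial, and it need not resolve the corner at $x=y$.

*Proof of Theorem 2(a).* Put $q=x(b^TX)/y$. Under the measure $rP$ restricted to $\{b^TX\ge u-L/u\}$, the variables $u(b^TX-u)$ and $\xi^TX$ are uniformly tight, by (1). Thus Lemma 2 and (2) give, for $r\ge r_1(\varepsilon)$,

$$S_+\{\beta(\theta,\xi)\}\le rE[\min(qe^{a\xi^TX-a^2/2},1);\ \mathcal A,\ y>1]+2\varepsilon.\tag{3}$$

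We construct a polynomial of degree $m\le C\log(1/\varepsilon)$ such that

$$p(t)\ge\min(qe^{at-a^2/2},1)\ \text{ for all }t,\qquad Ep(Z)\le\min(q,1)+3\varepsilon.\tag{4}$$

If $q\ge1$, take $p=1$. Otherwise let $A^2=2\log(1/\varepsilon)$, and set

$$(q',a')=\begin{cases}(\max(q,\varepsilon),a)&\text{if }a\le2A,\\(\varepsilon,A)&\text{if }a>2A.\end{cases}$$

Replacing $(q,a)$ by $(q',a')$ can only increase the function to be majorized. In the second case this follows from

$$\min(e^{a(t-a/2)},1)\le\min(e^{A(t-a/2)},1)\le\min(e^{At-A^2},1).$$

Let $T_m$ be the Taylor polynomial of the exponential of even degree $m$, and take

$$p(t)=(1+\varepsilon)\,q'e^{-a'^2/2}\,T_m(a't).$$

We have $T_m(v)\ge e^v$ for $v\le0$. If $m$ is a large multiple of $\log(1/\varepsilon)$, then $(1+\varepsilon)T_m(v)\ge e^v$ for $0\le v\le5\log(1/\varepsilon)$. The function $q'e^{v-a'^2/2}$ reaches 1 in this interval, and $T_m$ increases thereafter. This proves the first part of (4). The second follows from $ET_m(a'Z)\le e^{a'^2/2}$.

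Use $p\,\mathbb I\{y>1\}$ in the search. In case 2, neutrality, (3) and (4) give $S_+(\beta^*)\le S_+(b)+C\varepsilon$. The node $b$ is therefore $C\varepsilon$-optimal. $\square$

## 4 Responses Which Resist Optimization

### 4.1 Hiding a Direction

We use the hidden direction method of Diakonikolas et al. (2017). Under a null law $P_0$, let $V$ be a collection of variables which determines $(X_1,y)$ and is independent of $(X_2,\dots,X_d)$. Suppose $|g(t;V)|\le1$, and that $g(\cdot;V)$ is orthogonal under $\phi$ to all polynomials of degree less than $m$. For a unit vector $\xi\perp e_1$, let $P_\xi$ have density $1+g(\xi^TX;V)$ with respect to $P_0$.

**Lemma 6.** *Consider an algorithm making at most $e^{c\sqrt d}$ queries of tolerance $d^{-m/9}$. Fix an event $\mathcal E$ determined by $V$, and attach two functions bounded by 1 to each possible output. For large $d$ there are $\xi$ and admissible answers under $P_\xi$ such that, with probability at least $0.9$, both functions $f$ attached to the output satisfy*

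$$|E_\xi[f\mid\mathcal E]-E_0[f\mid\mathcal E]|\le d^{-m/9}.$$

*Proof.* Random selection gives $e^{c'\sqrt d}$ directions with pairwise inner products at most $d^{-1/4}$ in absolute value. Condition on any event determined by $V$. Such an event has the same probability under all the laws. By Hermite expansion, the functions $g(\xi^TX;V)$ have norms at most 1 and pairwise inner products at most $d^{-m/4}$ in absolute value.

Suppose $n$ directions change the conditional mean of a given $f$ by more than $2d^{-m/8}$. Summing with signs and applying Cauchy–Schwarz gives $4n^2d^{-m/4}\le n+n^2d^{-m/4}$. Hence $n\le d^{m/4}$.

Now run the algorithm with the null answers, and count the two final functions as further queries. For each value of its random seed, all these answers are admissible for a fraction $1-o(1)$ of the directions. Averaging over the seed gives the required $\xi$. $\square$

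We build $g$ from finite differences. Let $\varrho$ be the density of a sum of three independent uniform variables on $[-1/2,1/2]$. For even $m$, put

$$\Omega(v)=\sum_i(-1)^iw_i\,\varrho(v-i),\qquad w_i=\binom m{m/2+i}\Big/\binom m{m/2}.$$

Both $\Omega$ and $\Omega''$ integrate polynomials of degree less than $m$ to zero. The ratio of consecutive binomial coefficients gives $w_i\le e^{-i^2/m}$ and $|w_{i+1}-w_i|\le Cm^{-1/2}$. Consequently,

$$|\Omega(v)|+|\Omega''(v)|\le Ce^{-v^2/(2m)}.\tag{5}$$

Moreover, as $m\to\infty$, uniformly over integers $i$ and $v\in[0,1]$,

$$\Omega(i)=(-1)^iw_i/2+o(1),\qquad \Omega'(v)=-2+4|v-1/2|+o(1).\tag{6}$$

### 4.2 Criteria with a Radial Threshold

*Proof of Theorem 1(b) and (c).* Part (b) implies (c) when $\sigma$ is bounded away from zero. In (c) we may therefore assume that $\sigma$ is below a small absolute constant.

**The null response.** Let $J=\{n_0\le x(X_1)\le2n_0\}$ for a large constant $n_0$. Draw $y_1$ from the marginal law of $y$ conditioned on $[4,5]$. Draw $y_0$ from that law conditioned on $[2,3]$ for (b), or on $[1/3,2/3]$ for (c). These draws are independent of each other and of $X$.

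On $J$, a fair coin sets $y=y_0$ or $y=y_1$. Off $J$, draw $y$ independently from the law which restores its required marginal. Such a law exists when $n_0$ is large.

The null value of $N/D$ depends only on the angle $\theta$ between $\beta$ and $e_1$, and it is continuous for $0<\theta<\pi$. Since $\psi_1\le16\min(x,1)\min(y,1)$, the complement of $J$ contributes $O(r^{-1}\log^2r)$ to $N$.

Suppose $r\to\infty$ and $u\theta\to a$. Given $J$, the ratio $x/x(X_1)$ converges in law to $e^{aZ-a^2/2}$, or to zero if $a=\infty$. Uniformly over weights, $E_0[\psi_1\mid J]$ is thus asymptotically

- at most $10/n_0$ if $a=0$;
- zero if $a=\infty$;
- at least $c/\sqrt{\log n_0}$ if $a^2=2\log n_0$.

Recall that $D\in[c,8]$ and $rP(J)\asymp1/n_0$. Fix $n_0$ large, and then $r_0$. For $r\ge r_0$, the null value of $N/D$ has a maximum $Q\le1/10$. It is attained at an angle $\theta$ with $u\theta$ in a fixed compact subset of $(0,\infty)$. Fix this $\theta$.

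**The perturbation.** Put $\ell(x,y)=\delta(x+y)\{k(x,y)-Q\}$. On $J$, define

$$x_t=x(X_1\cos\theta+t\sin\theta),\qquad F(t)=\ell(x_t,y_0)-\ell(x_t,y_1).$$

By (1) and (2), the points at which $x_t\in[1/6,5]$ lie in a fixed bounded interval, and $dx_t/dt\asymp1$ at these points. The first two derivatives of $\log x_t$ are $O(1+|t|)$ everywhere.

Let $h_0=\kappa/\sqrt m$ for a small absolute $\kappa$. We will choose $h\in[h_0/3,h_0]$ and a bounded $t_0$ as functions of $(X_1,y_0,y_1)$. Set

$$g_0(t)=\pm c_0\,\Omega''\{(t-t_0)/h\}/\phi(t).$$

By (5), $|g_0|\le1$ for a small absolute $c_0$. Under $P_\xi$, the coin selects $y_0$ with probability $\{1+g_0(\xi^TX)\}/2$. This preserves the laws of $X$ and of $y$, and it has the form required by Lemma 6.

At $\beta=e_1\cos\theta+\xi\sin\theta$ we have $E_0\ell=0$. Choose the sign of $g_0$ favorably, given $(X_1,y_0,y_1)$, and integrate by parts twice. Under $P_\xi$ this gives

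$$\frac ND-Q\ge cE[\,|G|\mid J],\qquad G=h^2\int\Omega\{(t-t_0)/h\}\,F''(dt).\tag{7}$$

**Part (b).** Here $F=k(x_t,y_0)-k(x_t,y_1)$, whatever the weight. The measure $F''$ has two atoms of magnitude $\asymp1$, at distance at least $c$ from each other, and a density which is $O(1+t^2)$.

Put $t_0$ at one atom and take $h=h_0$. By (5) and (6),

$$|G|\ge h_0^2\,(c-Ce^{-c/\kappa^2}-C\kappa)\ge ch_0^2$$

for small $\kappa$. Taking $m$ to be a small multiple of $1/\varepsilon$ makes (7) exceed $2\varepsilon$.

**Part (c).** First let $\sigma>0$. The sum $x_t+y_0$ crosses the ramp on an interval $[t_1,t_2]$ of length $\Delta\asymp\sigma$. On this interval $k(x_t,y_0)-Q\ge c$.

The product rule shows that $F''$ consists of atoms of masses $M$ and $-M$ at $t_1$ and $t_2$, with $M\asymp1/\sigma$, and a remainder. The remainder comprises atoms of bounded mass, a density $O(1/\sigma)$ on $[t_1,t_2]$, and a density $O(1+t^2)$ elsewhere. Writing $v_j=(t_j-t_0)/h$, we obtain

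$$G=Mh^2\{\Omega(v_1)-\Omega(v_2)\}+O(h^2).$$

If $\Delta\le h_0$, take $h=h_0$ and center $[v_1,v_2]$ at $1/2$. By (6), the difference in braces is at least $\Delta/(2h)$. If $\Delta>h_0$, choose $h$ so that $\Delta/h$ is an odd integer, and take $t_0=t_1$. The difference is then at least $1/3$.

If $\sigma=0$, then $F$ has a jump of size at least $c$. Placing it at $v=1/2$ gives $|G|\ge ch|\Omega'(1/2)|-Ch^2$.

Since $h_0$ and $\sigma$ are small, in every case $|G|\ge c\min(h_0,h_0^2/\sigma)$. Taking $m$ to be a small multiple of $1/\{\varepsilon(\varepsilon+\sigma)\}$ makes (7) exceed $2\varepsilon$.

**Conclusion.** The laws $P_\xi$ and $P_0$ agree off $J$. Apply Lemma 6 with $\mathcal E=J$ and with the functions $\psi_1$ and $\delta(x+y)$ evaluated at the output. With probability at least $0.9$, the output has $N/D\le Q+Cd^{-m/9}$ under $P_\xi$. For large $d$ it is not $\varepsilon$-optimal. $\square$

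### 4.3 All Valid Criteria

*Proof of Theorem 2(b).* Let $m$ be the largest even integer with $e^{-35m}\ge10\varepsilon$. Put

$$h=\frac1{2\sqrt m},\qquad \lambda=e^{-26m},\qquad g_0(t)=(-1)^{m/2}c_0\,\Omega(t/h)/\phi(t),$$

where $c_0$ is small enough that $|g_0|\le1$.

With probability $\lambda\{1+g_0(\xi^TX)\}$, set $y=x(X_1)/\lambda$. Otherwise draw $Y^{**}$ independently from the density

$$v^{-2}\{e^{-1/v}-e^{-1/(\lambda v)}\}/(1-\lambda),$$

whose tail probability is $O(v^{-2})$. The resulting $Y^{**}$ is unit Fréchet and does not depend on $r$. The null law uses $g_0=0$. Lemma 6 applies, with $g=g_0$ on the first branch and $g=-\lambda g_0/(1-\lambda)$ on the second.

Consider any sequence of vectors $\beta$ as $r\to\infty$, and let $\theta$ be the angle to $e_1$. Pass to a subsequence along which $u\theta\to a\in[0,\infty]$ and the correlation of $\xi^TX$ with the transverse component of $\beta^TX$ converges. Let $T$ be the limiting standardized transverse component. Put $M=e^{aT-a^2/2}$, with $M=0$ if $a=\infty$.

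By (2), on $\{y>0\}$ the measure $rP\{(x,y)\in\cdot\}$ converges to that of $(\lambda Mv,v)$. Here $v$ has intensity $v^{-2}dv$, and $M$ independently has its law tilted by $1+g_0(\xi^TX)$. This limit is homogeneous. The remaining mass lies on the $x$-axis and is fixed by the margin of $x$, so it is homogeneous too.

Every valid criterion therefore has the same limit along the subsequence, given by

$$1-\gamma=E[\{1+g_0(\xi^TX)\}\min(\lambda M,1)].\tag{8}$$

It follows that any valid $\gamma_r$ satisfies $\sup_\beta|\gamma_r-\gamma_r^+|\to0$ for these responses. The convergence is uniform in $d$ and $\xi$, because the law of $(x,y)$ depends only on $\beta^Te_1$ and $\beta^T\xi$.

Under the null, (8) is at most $\lambda$. Under $P_\xi$, take $T=\xi^TX$ and $a=2/h$, so that $a^2=16m$. On the support of $g_0$ we have $M\le e^{m+3-8m}<1$. The binomial theorem gives

$$E[g_0(Z)e^{aZ}]=c_0h\,\frac{(2\sinh1)^m}{\binom m{m/2}}\int e^{2v}\varrho(v)\,dv\ge c_0h.$$

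Since $\min(v,1)\ge v-v^2$, the value of (8) is at least

$$\lambda-\lambda^2e^{16m}+c_0h\lambda e^{-8m}\ge\lambda+e^{-35m}\ge\lambda+10\varepsilon.$$

For large $r$, any vector which is $\varepsilon$-optimal for $\gamma_r$ under $P_\xi$ thus has $1-\gamma_r^+\ge\lambda+6\varepsilon$. Under the null, every vector has $1-\gamma_r^+\le\lambda+\varepsilon$. Lemma 6, with $\mathcal E=\{y>1\}$ and $f=\psi_+$, completes the proof. $\square$

## 5 Summary and Discussion

The smooth threshold has a provable computational benefit. It lowers the exponent from at least order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$. For a ramp, the benefit begins once the relative width exceeds the desired accuracy. No weight can do better than $\varepsilon^{-1}$, because smoothing the threshold leaves the corner of $|x-y|$ in place.

The one-sided criterion has the same corner, but concavity makes it harmless. If $\gamma_r^+$ and $\gamma_r^\delta$ agree to within $\varepsilon$ for all $\beta$, the cheaper procedure is also $3\varepsilon$-optimal for $\gamma_r^\delta$. The extra cost in Theorem 1 thus comes from responses for which the regular variation approximation is inaccurate at the chosen threshold. The logarithmic cost remains even when that approximation holds uniformly.

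These results have limits. We assume independent observations, known margins and jointly Gaussian covariates, which excludes the interaction terms used in the ozone study. The constants $B$ and $r_1(\varepsilon)$ are very large, so the procedure is not meant for direct use. The lower bounds do not cover algorithms outside the statistical query model. Finally, the hard-threshold criterion can be discontinuous in $\beta$, and we have not proved an upper bound for it.

## Supplementary Materials

### S.1 The Marginal Transformation

We have $\tau'=\phi/(-\Phi\log\Phi)$ and $\bar\Phi\le-\log\Phi\le\bar\Phi/\Phi$. Hence

$$\phi/\bar\Phi\le\tau'\le\phi/\bar\Phi+\phi/\Phi.$$

Mills' inequalities give the first part of (1) for $z\ge0$. For $z<0$, use $\phi/\Phi=|z|+O(1)$ and $-\log\Phi\ge c(1+z^2)$. The second part follows from $\tau''/\tau'=\tau'-z-\phi/\Phi$.

For $z\ge0$, integrating $\tau'\ge z$ gives $|\tau(z)|\ge|z^2-u^2|/2$. This proves the third part for such $z$, and also shows that $x(u/2)\le e^{-3u^2/8}$. For $z<0$, use $1/x(z)\ge cr(1+z^2)$ and $u^2\le Cr$.

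### S.2 Proof of Lemma 1

Call an observation *good* if $x(\beta^{*T}X)>\varepsilon^2$. Both kernels are at most $\min(4x,1)$, so the hypothesis gives $rP(\text{good},\,y>\varepsilon)\ge\varepsilon$. An extreme observation is therefore good with probability at least $\varepsilon^2$.

By (1) and $rP(y>\varepsilon)\ge1/2$, every unit vector $v$ satisfies

$$E[\{v^T(X-u\beta^*)\}^4\,\mathbb I_{\rm good}\mid y>\varepsilon]\le2rE[\{v^T(X-u\beta^*)\}^4\,\mathbb I_{\rm good}]\le\varepsilon^{-C}.$$

Take $n=Bd^2$ extreme observations. By Chebyshev's inequality in Frobenius norm, with probability $0.99$ at least a fraction $\alpha=\varepsilon^2/2$ are good, and

$$\frac1n\sum_{\rm good}(X_i-u\beta^*)(X_i-u\beta^*)^T\preceq\Gamma I,\qquad \Gamma=\varepsilon^{-C}.$$

We use a version of the subspace filter of Diakonikolas et al. (2021b). Put $j=\lceil4/\alpha\rceil$, and begin with weights $w_i=1/n$. Let $(\lambda_l,v_l)$ be the eigenpairs of $M=\sum w_iX_iX_i^T$, in decreasing order. While $\lambda_j>j\Gamma$, set

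$$A=\sum_{l\le j}v_lv_l^T/\lambda_l,\qquad s_i=X_i^TAX_i,\qquad w_i\leftarrow w_i\Big(1-\frac{s_i}{\max_{l:w_l>0}s_l}\Big).$$

There are at most $n$ rounds, and in each round $\sum w_is_i=j$.

The good part of $M$ is the sum of a rank-one mean term, dominated by $M$, and a centered term, dominated by $\Gamma I$. Each has trace at most 1 against $A$, so $\sum_{\rm good}w_is_i\le2$. Good points thus bear at most a fraction $2/j$ of all the weight removed, and they retain weight at least $\alpha/2$.

At termination let $\mathcal V=\operatorname{span}(v_1,\dots,v_{j-1})$. If $d<j$, simply take $\mathcal V=\mathbb R^d$. For a unit vector $v\perp\mathcal V$,

$$(\alpha/2)(uv^T\beta^*)^2\le2j\Gamma+2\Gamma.$$

Also, some good point has $|P_{\mathcal V}(X_i-u\beta^*)|^2\le j\Gamma/\alpha$. For that point, $|P_{\mathcal V}X_i-u\beta^*|\le\varepsilon^{-C}$.

Return the normalized projections $P_{\mathcal V}X_i$ with both signs, replacing a zero projection by $\pm e_1$. One of them makes an angle $\theta\le\pi/2$ with $\beta^*$ for which $u\sin\theta\le\varepsilon^{-C}$. $\square$

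### S.3 Proof of Lemma 2

Each kernel vanishes at $x=0$ and is $B$-Lipschitz in both $x$ and $\log x$, uniformly in $y$. Observations with $x\le\lambda$ thus contribute at most $B\lambda/\varepsilon$ to a score. Choose $\lambda$ to make this smaller than $\varepsilon/4$.

Put $z=\beta^TX$. The measure $rP$ restricted to $\{x(z)>\lambda\}$ has mass at most $1/\lambda$. By (1), $u|z-u|$ is tight under this measure, uniformly in $r$.

If $b$ is at angle $\theta$ from $\beta$, then $b^TX=z\cos\theta+Z'\sin\theta$, with $Z'$ standard normal and independent of $z$. Therefore

$$u|b^TX-z|\le(u\theta)^2|z|/(2u)+u\theta|Z'|.$$

For $u\theta\le R$, this makes $u|b^TX-u|$ uniformly tight, which gives $L$. With (1), it also shows that $\tau(b^TX)-\tau(z)\to0$ in measure as $u\theta\to0$, uniformly in $r$. Applying this with the two vectors in both orders gives $\omega$. $\square$

### S.4 Proof of Lemma 3

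Expand $p(t;W)\mathbb I_{\mathcal A}=\sum_{j\le m}c_j(W)h_j(t)$ in orthonormal Hermite polynomials. Let $H_j$ be the normalized Hermite tensor of $P_{b^\perp}X$. It satisfies $\langle H_j,\xi^{\otimes j}\rangle=h_j(\xi^TX)$ and $E\langle H_j,A\rangle^2\le\|A\|^2$, in Frobenius norm. The difference in the definition of neutrality equals

$$\sum_{j=1}^m\langle T_j,\xi^{\otimes j}\rangle,\qquad T_j=rE[c_jH_j].$$

We have $|c_j|\le B\,\mathbb I\{b^TX\ge u-L/u\}$. By (1) this event has probability at most $B/r$, and it is independent of $H_j$. Hence $\|T_j\|\le B$ and $E[\|c_jH_j\|^2\mid y>\varepsilon]\le Bd^j$.

By Chebyshev's inequality, $Bd^m/\alpha$ extreme observations give estimates $\hat T_j$ within $\varepsilon/(3m)$ of all these tensors, with probability $1-\alpha$. View each $\hat T_j$ as a $d\times d^{j-1}$ matrix. Let $U$ be spanned by all left singular vectors with singular value above $\varepsilon/(3m)$. Then $\dim U\le B$, and

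$$|\langle T_j,\xi^{\otimes j}\rangle|\le B|P_U\xi|+2\varepsilon/(3m).$$

Take $\eta=\varepsilon/(3mB)$. $\square$

### S.5 Proof of Lemma 4

Fix an even Schwartz function $\Psi$ whose Fourier transform equals 1 near zero and is supported in $[-1,1]$. Let $\Psi_s$ be the $s$-fold primitive of the difference between the unit mass at zero and $\Psi$. All moments of this difference vanish, so $\Psi_s$ is bounded and rapidly decreasing.

There is a rapidly decreasing $M\ge|\Psi_s|$ with spectrum in $[-1,1]$. To obtain one, convolve $\sup_{|v-t|\le1}|\Psi_s(v)|$ with a nonnegative Schwartz function having that spectrum and integral at least 1 over $[-1,1]$.

Since $F-F*\Lambda\Psi(\Lambda\cdot)=\Lambda^{1-s}\Psi_s(\Lambda\cdot)*F^{(s)}$, the functions

$$f^\pm=F*\Lambda\Psi(\Lambda\cdot)\pm\Lambda^{1-s}M(\Lambda\cdot)*\nu$$

satisfy $f^-\le F\le f^+$. Moreover,

$$EM\{\Lambda(Z-t)\}=\Lambda^{-1}\int M(v)\phi(t+v/\Lambda)\,dv\le C\Lambda^{-1}\phi(t)+C_q\Lambda^{-q}.$$

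For $|t|,|v|\le\sqrt\Lambda$ this uses $\phi(t+v/\Lambda)\le e\phi(t)$. Elsewhere it uses the rapid decay of $M$ or $\phi$. Thus $f^\pm$ satisfy the asserted bound.

These functions have spectrum in $[-\Lambda,\Lambda]$ and are bounded by $\Gamma=C(1+\|\nu\|)$. Bernstein's inequality bounds their $j$th derivatives by $\Gamma\Lambda^j$. Let $p^\pm$ be their Taylor polynomials of degree $m-1$, with $\pm\Gamma(\Lambda t)^m/m!$ added. Then $p^-\le f^-$ and $p^+\ge f^+$. The additional expected gap is at most

$$4\Gamma\,E(\Lambda Z)^m/m!\le4\Gamma(e\Lambda^2/m)^{m/2}\le4\Gamma e^{-4\Lambda^2}.\qquad\square$$

### S.6 Proof of Lemma 5

Write $\partial$ for differentiation in $\log x$. By (1), $\tau'$ is a Lipschitz function of $\log x$ and is at most $Cu(1+\log_+x)$. Hence, as measures on that scale,

$$\nu_i\le Ca^{s-1}(1+\log_+x)\sum_{j=1}^s|\partial^j\psi_i|.\tag{9}$$

For $j\le s$, the measures $\partial^j\delta(x)$ and $\partial^j\delta(x+y)$ have mass at most $CK$. They are supported where $x\le3/2$ and $x+y\ge1/2$.

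**The kernel $\psi_0$.** By (9), $\|\nu_0\|\le CKa^{s-1}$. The event $y\ge1/4$ has probability at most $4/r$.

On its complement, $\nu_0$ is supported on $t\ge t^\circ=(z^\circ-b^TX\cos\theta)/\sin\theta$, where $x(z^\circ)=1/4$. There $\phi(t)\le\phi(t^\circ)+\bar\Phi(t^\circ)$. Gaussian convolution and the bound $r\phi(z)\le\tau'(z)/x(z)$ give

$$rE\phi(t^\circ)=r\phi(z^\circ)\sin\theta\le Ca,\qquad rE\bar\Phi(t^\circ)\le4.$$

This proves the claims about $\nu_0$.

**The kernel $\psi_1$.** On its support, $k\le16\min(x,1)\min(y,1)$. Everywhere, $k\le2\min(x/y,y/x)$ and $|\partial k|\le k$. The measure $\partial^2k$ has density bounded by $Ck$ and an atom of magnitude 1 at $x=y$.

Put $f(y)=\min(y,1)(1+\log_+y)$. Partition the range of $x$ into the intervals $(v,2v]$, for $v=1/2,1/4,\dots$, and the interval $(1,\infty)$, indexed by $v=1$. By (9) and the product rule, the piece indexed by $v$ has $\nu_1$-mass at most $CKa^{s-1}vf(y)$. On that piece, $\psi_1\le Cvf(y)$. Summing the masses bounds $\|\nu_1\|$.

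Let $\pi_v=P\{x(b^TX\cos\theta+Z\sin\theta)>v\mid b^TX\}$. We claim that

$$rE\pi_v^2\le v^{-2}e^{-a^2/16},\qquad 0<v\le1.\tag{10}$$

Define $z_v$ by $x(z_v)=v$. Then $E\pi_v^2$ is the probability that two standard normal variables with correlation $\cos^2\theta$ both exceed $z_v$. If $z_v\ge u/2$, considering their average gives

$$rE\pi_v^2\le r\bar\Phi\Big(z_v\sqrt{2/(1+\cos^2\theta)}\Big)\le v^{-1}e^{-z_v^2\sin^2\theta/4}.$$

If $z_v<u/2$, use $rE\pi_v^2\le1/v$ and $v\le e^{-3u^2/8}$. This proves (10).

Since $\phi^2\le C\bar\Phi$, we have $\phi(t)\le C\pi_v^{1/2}$ on the piece indexed by $v$. The Gaussian probability of that piece is also at most $\pi_v^{1/2}$. As $rEf(y)^{4/3}\le C$, Hölder's inequality and (10) give

$$\sum_vv\,rE[f(y)\pi_v^{1/2}]\le C\sum_vv\,(rE\pi_v^2)^{1/4}\le Ce^{-a^2/64}.$$

Thus $rEF_1(Z)\le Ce^{-a^2/64}$ and $rE\int\phi\,d\nu_1\le CKa^{s-1}e^{-a^2/64}\le CK$. $\square$

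## References

Aghbalou, A., Portier, F., Sabourin, A., and Zhou, C. (2024). Tail inverse regression for dimension reduction with extreme response. arXiv:2108.01432.

arXiv:2612.46328. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. Preprint.

Bobbia, B. and Stoev, S. (2026). On the optimal prediction of extreme events. arXiv:2606.26270.

Diakonikolas, I., Kane, D. M., and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *FOCS*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2021a). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.

Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J., and Tian, K. (2021b). List-decodable mean estimation in nearly-PCA time. *NeurIPS*. arXiv:2011.09973.

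Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*. arXiv:2108.08767.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statistics & Probability Letters*, 7:283–286.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45:983–1006.

Legrand, J., Naveau, P., and Oesting, M. (2021). Evaluation of binary classifiers for asymptotically dependent and independent extremes. arXiv:2112.13738.

Russell, B. T., Cooley, D. S., Porter, W. C., Reich, B. J., and Heald, C. L. (2016). Data mining to investigate the meteorological drivers for extreme ground level ozone events. *Annals of Applied Statistics*, 10:1673–1698. arXiv:1504.08080.

Tikhonov, S. and Vasilyan, A. (2026). Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
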